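\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{alphlem}{Lemma}
\renewcommand{\thealphlem}{\Alph{alphlem}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{Tight Lower Bounds for Non-adaptive Group Testing on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kameli (2018) showed that $O(k\Delta\log m)$ non-adaptive tests find a defective copy of a graph $H$ in a known graph $G$, where $H$ has $k$ edges and maximum degree $\Delta$, and $G$ contains $m$ copies of $H$. The lower bounds that come from cover-free families lose a factor of $\log k$, even when $\Delta$ is fixed. We remove this loss for every connected graph of bounded degree. For each such $H$ and every sufficiently large $M$, we construct a graph $G$ with at most $M$ copies of $H$ that requires $\Omega(k\log M)$ tests. The main tool is a local form of the D'yachkov--Rykov bound on cover-free families. We also show that, for $2\le\Delta\le k$ and sufficiently large $M$, the worst case over all instances with at most $k$ defective edges, defective degrees at most $\Delta$ and at most $M$ copies is $\Theta((k+\Delta^2)\log M)$. Finally, we give an explicit planar example: a path with $k$ edges has $2^{\Theta(k)}$ copies in the $2k\times 2k$ grid, and finding the defective one takes $\Theta(k^2)$ tests.
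\end{abstract}

\section{Introduction}

\emph{Group testing}, which goes back to Dorfman \cite{dorfman}, asks for the $k$ defective members of a set of $n$ items. A test reports whether a chosen subset contains a defective item. An algorithm is \emph{non-adaptive} if it fixes all its tests in advance. Non-adaptive algorithms that never err are essentially the same as \emph{cover-free families}, in which no set lies in the union of $k$ others. Random constructions use $O(k^2\log n)$ tests. D'yachkov and Rykov \cite{dr82} proved that $\Omega(k^2\log n/\log k)$ tests are needed when $n$ is large, and Ruszink\'o \cite{ruszinko} and F\"uredi \cite{furedi} gave other proofs. Closing the gap of $\log k$ is a long-standing problem.

In \emph{group testing on graphs}, introduced by Aigner \cite{aigner}, the items are the edges of a known graph $G$, and a test reports whether an induced subgraph contains a defective edge. The edges of $G$ may be thought of as the pairs of chemicals that could react, and the defective edges as the pairs that do. Kameli \cite{kameli} considered the non-adaptive problem in which the defective edges form a copy of a known graph $H$. Suppose that $H$ has $k$ edges and maximum degree $\Delta$, and that $G$ contains $m$ copies of $H$. He proved that $O(k\Delta\log m)$ tests suffice, whatever $G$ is. Counting the possible outcomes gives only the lower bound $\log_2 m$. We ask how much of the factor $k\Delta$ is necessary.

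Most earlier lower bounds concern the complete graph $G=K_n$, where the problem is known as \emph{learning a hidden graph} \cite{gk,abkrs,aa}. Alon and Asodi \cite{aa} showed that, for large $n$, a hidden star with $k$ edges needs $\Omega(k^3\log n/\log k)$ tests. This is $\Omega(k\Delta\log m/\log k)$. Abasi and Bshouty \cite{ab} proved that even randomized non-adaptive algorithms need $\Omega(k^2\log n)$ tests when the hidden graph is an arbitrary graph with at most $k$ edges. Their hard instances are also stars. For bounded degree, one can take both $G$ and $H$ to be matchings. This is the classical problem, and it gives $\Omega(k\log m/\log k)$.

The same logarithm appears for other restrictions on the defective set. Gonen, Langberg and Sprintson \cite{gls} allowed an arbitrary family of $m$ candidate sets of size $k$. They proved the upper bound $O(k\log m)$ and the worst-case lower bound $\Omega(k\log m/\log k)$; see also De Bonis \cite{debonis}. Parida and Moura \cite{pm} studied cover-free families indexed by a graph, for unions of two adjacent sets. Li, Chai and Zhang \cite{lcz} studied defective sets with few connected components, allowing a small probability of error.

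We prove three lower bounds with no logarithmic loss.
\begin{itemize}
\item Fix $\Delta$. For \emph{every} connected $H$ with $k\ge2$ edges and maximum degree at most $\Delta$, and every sufficiently large $M$, some graph with at most $M$ copies of $H$ requires $\Omega(k\log M)$ tests (Theorem~\ref{main}). So Kameli's bound has the right order, in the worst case over $G$, for each path, each cycle, each binary tree and each connected cubic graph. The proof allows $H$ to have up to $k/\log_2k$ components.
\item For $H=K_{2,\Delta}$ with $\Delta\ge3$ and sufficiently large $M$, some graph with at most $M$ copies requires $\Omega(\Delta^2\log M)$ tests (Theorem~\ref{bip}). Together with a standard upper bound, the first two results show that for $2\le\Delta\le k$ the best factor that can replace $k\Delta$ has order $k+\Delta^2$ (Corollary~\ref{worst}).
\item For a path with $k$ edges in the $2k\times2k$ grid, testing every edge separately is optimal up to a constant factor, although there are only $2^{\Theta(k)}$ candidates (Theorem~\ref{grid}).
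\end{itemize}

The difficulty in the first result is that the candidates cannot be chosen freely. Once $G$ is fixed, every copy of $H$ in it counts towards $m$. The classical argument takes $k^{\Theta(s)}$ items and about $k^2s$ tests, and finds $k$ items whose tests cover the tests of another item. Naming each of these items takes about $s\log k$ bits, and this is where the logarithm is lost. We show that the covering items can be found close to the covered one in a fixed graph of degree $2^{O(s)}$. Each of them then costs only $O(s)$ bits on average. Their distances have an exponential tail, which allows a copy of any graph of bounded degree to reach them all.

\section{Notation}

Logarithms are to base $2$, except for $\ln$, and $[n]=\{1,\dots,n\}$. Graphs are finite and simple, and $\dist_R$ denotes distance in a graph $R$. The graph $H$ never has isolated vertices. A \emph{copy} of $H$ is a subgraph of $G$, not necessarily induced, that is isomorphic to $H$. The number of copies is $m=m(G,H)$.

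A \emph{test} is an induced subgraph of $G$. It is \emph{positive} on a subgraph $J$ if it contains an edge of $J$. It \emph{distinguishes} two copies of $H$ if it is positive on exactly one of them. We write $t(G,H)$ for the least number of tests such that every two distinct copies are distinguished by one of the tests. Clearly $t(G,H)\ge\log m$.

\section{Main results}

\begin{thm}\label{main}
For every $\Delta$ there are constants $c,C>0$ with the following property. Let $H$ have $k\ge2$ edges, maximum degree at most $\Delta$, and at most $k/\log k$ components. Then for every $M\ge k^{Ck}$ there is a graph $G$ with
\[
m(G,H)\le M\qquad\text{and}\qquad t(G,H)\ge ck\log M .
\]
\end{thm}

Every connected $H$ satisfies the condition on components. We deduce Theorem~\ref{main} from a statement about set systems. Until that statement is proved, fix integers $B,d\ge2$ and $s\ge1$, put
\[
T=d^2s,\qquad n=(6d^2)^s,\qquad Q=B^{4s},
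\]
and assume that
\begin{equation}\label{large}
2^s\ge 8T^2 .
\end{equation}

\begin{thm}\label{local}
Under assumption \eqref{large}, there is a graph $R$ on $[n]$ of maximum degree at most $14Q^2$ with the following property. For each $x\in[n]$, let $X_x\subseteq[T-s]$, and let $W_x\subseteq[n]$ satisfy $x\in W_x$ and $|W_x|\le T$. Then for more than $n/2$ vertices $x$ there is a set $Y\subseteq[n]\setminus W_x$ such that
\begin{equation}\label{cover}
X_x\subseteq\bigcup_{y\in Y}X_y
\qquad\text{and}\qquad
\sum_{y\in Y}B^{\dist_R(x,y)}\le 22B^2d .
\end{equation}
\end{thm}

If we take $B=2$ and $W_x=\{x\}$ and ignore the distances, we recover the D'yachkov--Rykov bound up to a constant. The new content is the second condition in \eqref{cover}, for a graph $R$ that is chosen before the sets $X_x$. The forbidden sets $W_x$ will let us find two disjoint covers for the same vertex.

The proof needs two lemmas. A \emph{configuration} consists of
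\begin{itemize}
\item an integer $u$ with $s\le u\le T$, and a set $A\subseteq[n]$ with $|A|\ge n/(2T)$;
\item for each $x\in A$, a set $U_x\subseteq[T]$ of size $u$, and a set $W_x\subseteq[n]$ with $x\in W_x$ and $|W_x|\le T$.
\end{itemize}
For a given configuration, write $z(i)=16Ti/u^2$. The first lemma applies the double counting behind the Johnson bound \cite{johnson} to subsets of size $s$. Subsets of about this size also drive F\"uredi's proof \cite{furedi}.

\begin{lem}\label{intersect}
In every configuration, for at least half of the vertices $x\in A$ there is an integer $i_x\ge s$ such that the set
\[
S_x=\{y\in A\setminus W_x:\ |U_x\cap U_y|=i_x\}
\]
has at least $n\,z(i_x)^{-s}$ elements. In particular, $z(i_x)\ge1$.
\end{lem}

\begin{proof}
Put $a=|A|$ and $\theta=\binom us^2/\binom Ts$. Call $x\in A$ \emph{good} if
\[
\sum_{y\in A\setminus W_x}\binom{|U_x\cap U_y|}{s}\ge\frac{a\theta}{4}.
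\]
Let $A'$ consist of the other vertices of $A$, and suppose that $|A'|\ge a/2$. For an $s$-set $Z\subseteq[T]$, let $f(Z)$ count the $x\in A'$ with $Z\subseteq U_x$. Then $\sum_Zf(Z)=|A'|\binom us$, so the Cauchy--Schwarz inequality gives
\[
\sum_{x,y\in A'}\binom{|U_x\cap U_y|}{s}=\sum_Zf(Z)^2\ge|A'|^2\theta .
\]
Hence for some $x\in A'$ the sum over $y\in A'$ is at least $a\theta/2$. By \eqref{large},
\[
\binom Ts\le(3d^2)^s=n2^{-s}\le\frac{n}{8T^2}\le\frac a{4T}.
\]
The terms with $y\in W_x$ therefore contribute at most $T\binom us\le T\binom Ts\theta\le a\theta/4$. So $x$ is good, a contradiction. Thus at least half of the vertices of $A$ are good.

Let $x$ be good. The nonzero terms in its sum have $s\le|U_x\cap U_y|\le T$. So for some value $i_x$ in this range,
\[
|S_x|\binom{i_x}{s}\ge\frac{a\theta}{4T}\ge n2^{-s}\theta .
\]
Using $(r/s)^s\le\binom rs\le(er/s)^s$ for $r\ge s$, and $2e^2<16$, we obtain
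\[
|S_x|\ge n\Big(\frac{u^2}{2e^2Ti_x}\Big)^s\ge n\,z(i_x)^{-s}.\qedhere
\]
\end{proof}

Next we construct $R$ from two rounds of random edges. The first round makes an expander, so that half of all vertices are close to $S_x$. The second round joins some $x$ to such a vertex.

\begin{lem}\label{graph}
There is a graph $R$ on $[n]$ of maximum degree at most $14Q^2$ such that, in every configuration, there are $x\in A$ and $y\in A\setminus W_x$ for which $i=|U_x\cap U_y|$ satisfies
\[
i\ge s,\qquad z(i)\ge1,\qquad B^{\dist_R(x,y)}<B^2z(i)^{1/4}.
\]
\end{lem}

\begin{proof}
Put $D=Q^2$. We use the inequalities $Q\ge16^s\ge(8T^2)^4$ and $\log n\le2T$. In each of two rounds, every vertex picks $D$ vertices of $[n]$. All picks are uniform and independent. Join each vertex to its picks, discarding loops and repeated edges, and call the result $R$.

A given vertex is picked at least $12D$ times with probability at most $\binom{2nD}{12D}n^{-12D}\le2^{-12D}$. So the maximum degree exceeds $14D$ with probability at most $n2^{-12D}<1/4$.

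Say that the first round \emph{expands} if every nonempty set $S$ picks at least $\min(n/2,Q|S|)$ distinct vertices in that round. If this fails for a set of size $h$, then all its $Dh$ picks lie in some set of size $\min(n/2,Qh)$. The probability of failure is therefore at most
\[
\sum_{h\ge1}n^{h+Qh}2^{-Dh}\le\sum_{h\ge1}2^{(4TQ-Q^2)h}<\frac14 .
\]
Fix a first round that expands. By induction on $j\ge0$, at least $\min(n/2,Q^j|S|)$ vertices are within distance $j$ of any nonempty $S$, using first-round edges only.

Fix a configuration. Lemma~\ref{intersect} supplies $i_x$ and $S_x$ for at least $n/(4T)$ vertices $x$. For each of them put $j_x=\lceil\frac14\log_Bz(i_x)\rceil\ge0$. Then $Q^{j_x}|S_x|\ge n$, so at least half of all vertices are within first-round distance $j_x$ of $S_x$. If $x$ picks one of these vertices in the second round, then some $y\in S_x$ satisfies
\[
B^{\dist_R(x,y)}\le B^{j_x+1}<B^2z(i_x)^{1/4},
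\]
as required. The probability that no such $x$ does so is at most $2^{-Dn/(4T)}$.

There are at most $(2^Tn^T)^n\le2^{3T^2n}$ configurations, since a vertex outside $A$ can be recorded by setting $U_x=\varnothing$. As $D/(4T)\ge3T^2+2$, the second round fails for some configuration with probability at most $1/4$. Hence $R$ has all the required properties with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Take $R$ from Lemma~\ref{graph}. For each $x$ we choose a partial cover that balances its cost against a penalty for the uncovered points. We then apply the lemma to the uncovered parts. For integers $j\ge1$ and $u\ge0$, define
\[
g(j)=\min\Big\{2\sqrt{\frac d{sj}},\ \frac{16T}{j^2}\Big\},
\qquad
\Phi(u)=B^2\sum_{j=1}^ug(j).
\]
The function $g$ is decreasing. Using its first expression for $j\le ds$ and its second for $j>ds$, we get
\[
\Phi(u)\le B^2\Big(2\sqrt{d/s}\cdot2\sqrt{ds}+\frac{16T}{ds}\Big)=20B^2d .
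\]
Write $w_x(Y)=\sum_{y\in Y}B^{\dist_R(x,y)}$. For each $x$, let $Y_x\subseteq[n]\setminus W_x$ minimize
\begin{equation}\label{objective}
w_x(Y)+\Phi\Big(\Big|X_x\setminus\bigcup_{y\in Y}X_y\Big|\Big),
\end{equation}
and put $U_x=X_x\setminus\bigcup_{y\in Y_x}X_y$. Comparison with $Y=\varnothing$ shows that $w_x(Y_x)\le20B^2d$.

Suppose that at least $n/2$ vertices $x$ have no set $Y\subseteq[n]\setminus W_x$ satisfying \eqref{cover}. Each of them has $U_x\ne\varnothing$. So there are an integer $u\ge1$ and a set $A$ of at least $n/(2T)$ such vertices with $|U_x|=u$ for all $x\in A$.

\emph{Case 1: $u\ge s$.} We have a configuration. Take $x,y,i$ from Lemma~\ref{graph}. Since $i\ge s$ and $z(i)\ge1$,
\[
\frac{z(i)^{1/4}}{i}=\frac{2T^{1/4}}{u^{1/2}i^{3/4}}\le2\sqrt{\frac d{su}}
\qquad\text{and}\qquad
\frac{z(i)^{1/4}}{i}\le\frac{z(i)}i=\frac{16T}{u^2}.
\]
Thus adding $y$ to $Y_x$ increases $w_x$ by less than $B^2ig(u)$. Since $U_y\subseteq X_y$, it also covers at least $i$ points of $U_x$. This decreases the penalty by at least $\Phi(u)-\Phi(u-i)\ge B^2ig(u)$. So \eqref{objective} decreases, contrary to the choice of $Y_x$.

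\emph{Case 2: $u<s$.} Add the same $s-u$ points of $[T]\setminus[T-s]$ to every $U_x$ with $x\in A$. This gives a configuration of $s$-sets. The pair $x,y$ from Lemma~\ref{graph} has $i=s$, so $U_x=U_y\subseteq X_y$ and $z(i)=16d^2$. Hence $Y_x\cup\{y\}$ covers $X_x$, avoids $W_x$, and has cost at most $20B^2d+2B^2\sqrt d\le22B^2d$. This contradicts $x\in A$.
\end{proof}

To prove Theorem~\ref{main}, we replace every vertex of $R$ by a clique. We place most of $H$ in one clique and stretch disjoint balls of $H$ out to the cliques of a cover.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $H$ have $v$ vertices, $\kappa$ components and minimum degree $\delta\ge1$. Then $2k/\Delta\le v\le2k$. Put
\[
B=(\Delta+1)^4,\qquad d=\Big\lfloor\frac v{45B^2}\Big\rfloor .
\]
All constants in this proof depend only on $\Delta$.

If $d<2$, then $k$ is bounded by a constant. Take $G=K_N$ with $N=\lfloor M^{1/v}\rfloor$. For $C\ge12$ we have $M\ge m\ge\binom Nv\ge M/(2v)^v\ge\sqrt M$, so the bound $t(G,H)\ge\log m$ suffices.

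Assume now that $d\ge2$, and note that $d\le k$. Choose $C_1$ so that every integer $s\ge C_1\log k$ satisfies both \eqref{large} and $T>22B^2d$. Fix such an $s$, to be specified at the end, and take $R$ from Theorem~\ref{local}.

\medskip\noindent\emph{The graph $G$.}
Let $L$ be the disjoint union of $V(H)$, $[\delta]$ and $\{\alpha,\beta\}$, so that $|L|\le3v$. The vertex set of $G$ is $[n]\times L$. Distinct vertices $(x,a)$ and $(y,b)$ are adjacent if $x=y$ or $xy\in E(R)$. Thus $G$ has at most $3vn$ vertices and maximum degree at most $45vQ^2$. Embedding each component of $H$ along a spanning tree gives
\[
m\le(3vn)^{\kappa}(45vQ^2)^{v}.
\]
We have $\kappa\le k/\log k$, $\log n=s\log(6d^2)$, $\log Q=4s\log B$ and $s\ge C_1\log k$. Hence, for some constant $C_2$,
\begin{equation}\label{count}
\log m\le C_2ks .
\end{equation}

\medskip\noindent\emph{Two disjoint covers.}
Consider any $T-s$ tests. For $x\in[n]$ and $\gamma\in\{\alpha,\beta\}$, let $\Sigma_x^\gamma$ be the star with centre $(x,\gamma)$ and leaves $(x,1),\dots,(x,\delta)$. Let $X_x^\gamma\subseteq[T-s]$ index the tests that are positive on this star.

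Apply Theorem~\ref{local} to the sets $X_x^\alpha$ with $W_x=\{x\}$. More than half of the vertices $x$ receive a cover, and each cover has at most $22B^2d<T$ elements. Add this cover to $W_x$ whenever it exists, and apply the theorem again, now to the sets $X_x^\beta$. Some vertex $x$ receives a cover both times. We fix this $x$ and obtain disjoint sets $Y^\alpha,Y^\beta\subseteq[n]\setminus\{x\}$ with
\begin{equation}\label{two}
X_x^\gamma\subseteq\bigcup_{y\in Y^\gamma}X_y^\gamma\qquad(\gamma=\alpha,\beta).
\end{equation}
Put $Y=Y^\alpha\cup Y^\beta$ and $\rho_y=\dist_R(x,y)$. Then $\rho_x=0$, $\rho_y\ge1$ for $y\in Y$, and
\begin{equation}\label{budget}
\sum_{y\in Y}B^{\rho_y}\le44B^2d<v .
\end{equation}

\medskip\noindent\emph{Disjoint balls in $H$.}
Let $h_x$ be a vertex of degree $\delta$ in $H$. We choose vertices $h_y\in V(H)$ for $y\in Y$ so that
\[
\dist_H(h_y,h_{y'})>\rho_y+\rho_{y'}+2\qquad\text{for all distinct }y,y'\in Y\cup\{x\}.
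\]
Do this greedily, in non-increasing order of $\rho_y$. A ball of radius $4\rho$ in $H$ has at most $(\Delta+1)^{4\rho}=B^\rho$ vertices. When we choose $h_y$, each earlier $y'\in Y$ excludes a ball of radius $\rho_y+\rho_{y'}+2\le4\rho_{y'}$. Also $x$ excludes a ball of radius $\rho_y+2\le4\rho_y$. By \eqref{budget}, some vertex is still available. The balls of radius $\rho_y+1$ around the vertices $h_y$, for $y\in Y\cup\{x\}$, are then pairwise disjoint.

\medskip\noindent\emph{Two copies that no test distinguishes.}
Define $\varphi:V(H)\to[n]$ as follows. For each $y\in Y$, take a shortest path $y=y_0,y_1,\dots,y_{\rho_y}=x$ in $R$. Send $h_y$ to $y$. For $1\le j\le\rho_y+1$, send the vertices at distance $j$ from $h_y$ to $y_{j-1}$. Send all remaining vertices to $x$. The vertices at distance exactly $\rho_y+1$ from $h_y$ go to $x$, so $\varphi$ takes adjacent vertices of $H$ to equal or adjacent vertices of $R$. For every $y\in Y\cup\{x\}$, it takes $h_y$ and all its neighbours to $y$.

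Now embed $H-h_x$ in $G$ by the following rules.
\begin{enumerate}
\item For $y\in Y\cup\{x\}$, send $\delta$ of the neighbours of $h_y$ to $(y,1),\dots,(y,\delta)$.
\item For $\gamma\in\{\alpha,\beta\}$ and $y\in Y^\gamma$, send $h_y$ to $(y,\gamma)$.
\item Send every other vertex $h$ to $(\varphi(h),h)$.
\end{enumerate}
This map is injective and its first coordinate is $\varphi$, so it takes edges to edges. Its image $J$ contains $\Sigma_y^\gamma$ whenever $y\in Y^\gamma$, and it avoids $(x,\alpha)$ and $(x,\beta)$. Therefore $J\cup\Sigma_x^\alpha$ and $J\cup\Sigma_x^\beta$ are distinct copies of $H$. By \eqref{two}, a test is positive on either copy if and only if it is positive on $J$. No test distinguishes them, so
\[
t(G,H)>T-s\ge d^2s/2 .
\]

Finally, take $s=\lfloor(\log M)/(C_2k)\rfloor$. If $C$ is large enough, then $M\ge k^{Ck}$ implies $s\ge C_1\log k$. By \eqref{count}, $m\le M$. Since $d\ge k/(45B^2\Delta)$, we get $t(G,H)\ge ck\log M$.
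\end{proof}

We turn to the dependence on $\Delta$. The next theorem shows that a term $\Delta^2\log m$ is needed even when $H$ has only $2\Delta$ edges.

\begin{thm}\label{bip}
Let $\Delta\ge3$, and let $M$ be sufficiently large in terms of $\Delta$. There is a graph $G$ with
\[
m(G,K_{2,\Delta})\le M\qquad\text{and}\qquad t(G,K_{2,\Delta})\ge\frac{\Delta^2\log M}{400}.
\]
\end{thm}

From here on, the letters $n$, $d$ and $s$ no longer have their earlier meanings. We use Janson's inequality in the following form.

\begin{alphlem}[{\cite[Theorem 2.14]{jlr}}]\label{janson}
Let $\mathcal K$ be a nonempty family of nonempty edge sets in $K_n$. Put $\mu=\sum_{K\in\mathcal K}p^{|K|}$ and $\Lambda=\sum p^{|K\cup K'|}$, where the second sum is over all ordered pairs of intersecting members of $\mathcal K$, including equal pairs. Then the random graph $G(n,p)$ contains no member of $\mathcal K$ with probability at most $\exp(-\mu^2/(2\Lambda))$.
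\end{alphlem}

The next lemma combines two known ideas. Half of the neighbours of a vertex make most of its tests useless, as in \cite{ab}. The other half are handled by the counting argument for list-decoding superimposed codes \cite{dr83}.

\begin{lem}\label{hub}
Let $X,X',Y,Y',A_1,\dots,A_{2h}$ be independent, identically distributed random subsets of $[t]$, where $h\ge1$. Then
\[
\Pr\big((X\cup X')\cap(Y\cup Y')\subseteq A_1\cup\dots\cup A_{2h}\big)\ge2^{-2t/h^2}.
\]
\end{lem}

\begin{proof}
Let $Z=(X\cup X')\setminus(A_1\cup\dots\cup A_h)$ and $p_l=\Pr(l\in X)$. Then
\[
\E|Z|\le\sum_{l=1}^t2p_l(1-p_l)^h\le\frac{2t}{eh}\le\frac th .
\]
Condition on $Z$. Put $P=Z\cap(A_{h+1}\cup\dots\cup A_{2h})$, and for $S\subseteq Z$ put $q(S)=\Pr(Y\cap Z\subseteq S)$. The event $P=S$ requires $A_i\cap Z\subseteq S$ for all $h<i\le2h$, so it has probability at most $q(S)^h$. Summing over the possible values of $P$ gives $\E[q(P)^{-h}]\le2^{|Z|}$.

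The event in the lemma holds if $Y\cap Z$ and $Y'\cap Z$ both lie in $P$. The function $\xi\mapsto\xi^{-2/h}$ is convex and decreasing, so this has conditional probability $\E[q(P)^2]\ge2^{-2|Z|/h}$. Averaging over $Z$ and applying Jensen's inequality again proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bip}]
Put $n=\lfloor\sqrt M\rfloor$, $p=n^{-1/2}$, $h=\lfloor(\Delta-1)/2\rfloor\ge\Delta/4$ and $t=\lfloor h^2(\log n)/10\rfloor$. Implied constants in this proof may depend on $\Delta$. Let $G=G(n,p)$. The expected number of copies of $K_{2,\Delta}$ is $\binom n2\binom{n-2}{\Delta}p^{2\Delta}\le n^2/12$. So $m\le M$ with probability at least $11/12$.

Fix $t$ subsets of $[n]$, to serve as the vertex sets of the tests. Let $X_x\subseteq[t]$ index those that contain $x$. Call a copy of $K_{2,\Delta+1}$ in $K_n$ \emph{ambiguous} if its two sides can be written as $\{b,b'\}$ and $\{y,y',a_1,\dots,a_{\Delta-1}\}$ with
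\[
(X_b\cup X_{b'})\cap(X_y\cup X_{y'})\subseteq X_{a_1}\cup\dots\cup X_{a_{\Delta-1}}.
\]
A test that contains an edge of such a copy at $y$ or $y'$ also contains one of its edges at some $a_i$. So no test distinguishes the two copies of $K_{2,\Delta}$ obtained by deleting $y$ or $y'$.

By Lemma~\ref{hub}, independent uniform vertices satisfy the displayed inclusion with probability at least $n^{-1/5}$. They fail to be distinct with probability $O(1/n)$. Hence there are $\Omega(n^{\Delta+3-1/5})$ ambiguous copies. Apply Lemma~\ref{janson} to their edge sets. Each has $2\Delta+2$ edges, so $\mu=\Omega(n^{9/5})$.

Pairs of copies with $a$ common vertices and $f\ge1$ common edges contribute $O(n^{4-a+f/2})$ to $\Lambda$. Their intersection is a subgraph of $K_{2,\Delta+1}$. If it has one vertex in the small side, then $f\le a-1$ and $a\ge2$. If it has two, then $f\le2(a-2)$. In both cases $a-f/2\ge3/2$, so $\Lambda=O(n^{5/2})$. Thus $G$ contains no ambiguous copy with probability at most $\exp(-\Omega(n^{11/10}))$.

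There are only $2^{tn}=\exp(O(n\log n))$ choices of the $t$ subsets. With probability tending to $1$, every choice has an ambiguous copy in $G$. So for large $M$ some $G$ has $m\le M$ and $t(G,K_{2,\Delta})\ge t+1\ge\Delta^2(\log M)/400$.
\end{proof}

The two lower bounds determine the worst case in terms of $k$, $\Delta$ and the number of copies. The matching upper bound follows from an estimate of Angluin and Chen \cite{ac} (see also \cite[Lemma 1]{ab}), whose short proof we repeat.

\begin{cor}\label{worst}
Let $2\le\Delta\le k$, and let $M$ be sufficiently large in terms of $k$. Consider all pairs $(G,H)$ such that $H$ has at most $k$ edges and maximum degree at most $\Delta$, and $m(G,H)\le M$. The maximum of $t(G,H)$ over these pairs is $\Theta((k+\Delta^2)\log M)$, with absolute implied constants.
\end{cor}

\begin{proof}
Put $K=k+\Delta^2$. Form a test by keeping each vertex independently with probability $p=1/(8\sqrt K)$. Given distinct copies $H_1$ and $H_2$, choose $xy\in E(H_1)\setminus E(H_2)$. Conditional on keeping $x$ and $y$, the test contains an edge of $H_2$ with probability at most $2\Delta p+kp^2<1/2$. So it distinguishes the two copies with probability at least $1/(128K)$. By the union bound over pairs of copies, $t(G,H)\le\lceil256K\ln M\rceil$.

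Theorem~\ref{main}, applied to the path with $k$ edges, gives the lower bound $\Omega(k\log M)$ with an absolute constant. This suffices if $\Delta<6$. If $\Delta\ge6$, Theorem~\ref{bip}, applied to $K_{2,\lfloor\Delta/2\rfloor}$, also gives $\Omega(\Delta^2\log M)$. The larger of the two bounds has the required order.
\end{proof}

The graphs $G$ used so far are random and have large degrees. Our last example is explicit and planar, and has maximum degree four.

\begin{thm}\label{grid}
Let $H$ be the path with $k\ge37$ edges, and let $G$ be the $2k\times2k$ grid. Then $\log m=\Theta(k)$ and
\[
\frac12\Big\lfloor\frac{k-1}{18}\Big\rfloor^2<t(G,H)<8k^2 .
\]
\end{thm}

\begin{proof}
Counting monotone paths and walks gives $2^k\le m\le4k^2\cdot4^k$. Testing each edge separately gives the upper bound on $t(G,H)$.

Let $V(G)=\{-1,\dots,2k-2\}^2$ and $\ell=\lfloor(k-1)/18\rfloor\ge2$. Suppose that we have $t\le\ell^2/2$ tests. For $0\le i,j<\ell$, the \emph{cell} $I(i,j)$, in column $i$ and row $j$, is the path with vertices $(3i,3j)$, $(3i,3j+1)$, $(3i,3j+2)$. Order the cells by increasing row, and within a row by increasing column.

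At most $t$ cells are the last cell on which some test is positive, so at least $\ell^2/2$ cells are not. Consider a cell of the second kind and a test that is positive on it. Define their \emph{rise} to be the increase in row number from this cell to the next cell on which the test is positive. The rises of any one test sum to less than $\ell$. So some cell $I(a,b)$ of the second kind has total rise at most $t\ell/(\ell^2/2)\le\ell$.

Let $r_i$ be the largest rise at $I(a,b)$ of a test whose next cell is in column $i$, with $r_i=0$ if there is no such test. Then $\sum_ir_i\le\ell$. Every test that is positive on $I(a,b)$ is also positive on one of the cells
\begin{equation}\label{cells}
I(i,j)\ne I(a,b)\quad\text{with}\quad b\le j\le b+r_i .
\end{equation}

We build a path $P$ through all these cells. Let \emph{tooth} $i$ be the path that climbs from $(3i,3b)$ to $(3i,3b+3r_i+3)$, takes one step to the right, and descends to $(3i+1,3b)$. It has $6r_i+7$ edges. Start $P$ at the midpoint $(3a,3b+1)$ of $I(a,b)$. Take one step left, two steps up and one step right, and follow the rest of tooth $a$. Then follow the teeth $a+1,\dots,\ell-1,0,\dots,a-1$ in this order. Pass from tooth $i$ to tooth $i+1$ in two steps at height $3b$. If it is necessary to pass from tooth $\ell-1$ to tooth $0$, do so in $3\ell$ steps by way of height $3b-1$. On reaching the top of the last tooth we have used at most
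\[
\sum_i(6r_i+7)+1+2(\ell-1)+3\ell\le18\ell\le k-1
\]
edges. Instead of turning right, keep climbing until $P$ has exactly $k-1$ edges. The height stays at most $3\ell+k\le2k-2$.

By construction $P$ is a path in $G$ that contains every cell in \eqref{cells} and avoids both $(3a,3b)$ and $(3a,3b+2)$. Adding either edge of $I(a,b)$ to $P$ gives a copy of $H$. A test is positive on either copy if and only if it is positive on $P$. So no test distinguishes these two copies.
\end{proof}

\section{Concluding remarks}

The proofs of Theorems~\ref{main} and~\ref{grid} never use that tests are induced subgraphs. Both lower bounds therefore hold when arbitrary sets of edges may be tested. All our lower bounds also apply to the randomized algorithm of \cite{kameli}, since with high probability its tests distinguish every pair of copies. We make no claim about algorithms that only need to succeed with high probability on each fixed defective copy.

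Theorem~\ref{main} does not cover large matchings, and it does not close the classical gap for cover-free families. If $H$ has $\kappa$ components, the count in \eqref{count} becomes $\log m=O((k+\kappa\log k)s)$. For fixed $\Delta$ and large $M$, the same proof then gives
\[
t(G,H)=\Omega\Big(\frac{k^2\log M}{k+\kappa\log k}\Big).
\]
For a matching, $\kappa=k$ and this is the order of the D'yachkov--Rykov bound.

The constant $c$ in Theorem~\ref{main} decreases with $\Delta$. When the degree is unbounded, Corollary~\ref{worst} determines the worst case over all $H$, but our arguments do not determine the worst case over $G$ for each individual $H$ up to an absolute constant.

\end{document}
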